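# Short Proofs and Counterexamples for minMax Home Energy Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiao, Li, Boutaba and Hong state that their greedy appliance scheduler minMax has peak cost at most γ(Φ\* + M). Here Φ\* is the optimal peak cost, M is the highest price times the highest consumption rate, and γ = ω/q is the maximum overlap of task windows divided by the minimum integer shift-ability. This theorem is false, so it has no proof at full strength. We determine the values of q for which it holds on all instances: only q = 1 under arbitrary prices, and only q ≤ 2 under uniform prices. A one-paragraph argument proves the valid cases, through a bound that is attained for every ω and q. We also refute the companion guarantees for tasks without deadlines and for cooling. We prove the former for unit-length tasks, and the latter in the valid cases above under an extra hypothesis on the cooling cost.**

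***Index Terms*—smart grid, peak minimization, greedy scheduling, counterexamples**

## I. Introduction

Under time-varying electricity prices, a household can lower its highest hourly cost by moving appliance tasks within their permitted time windows. Xiao, Li, Boutaba and Hong [1] study a greedy algorithm for this problem, $minMax$, and an extension $minMax_{HVC}$ that also controls Heating, Ventilation and Cooling (HVC).

Let $\Phi$ be the algorithm's peak cost and $\Phi^*$ the optimum, with a subscript $H$ when cooling is included. In the notation of Sections III and IV, Theorems 1–3 of [1] make the following claims.

- **Without deadlines:**
$$\Phi\le\Phi^*+M. \tag{A}$$
- **With deadlines:**
$$\Phi\le\gamma(\Phi^*+M),\qquad \gamma=\omega/q. \tag{B}$$
- **With cooling:**
$$\Phi_H\le p_{max}Eng(T_1-T_{min})+\gamma(\Phi_H^*+M). \tag{C}$$

We regard (B) as the main theorem, since (A) is used to derive it and (C) extends it. Our aim was a simpler proof at full strength. **That aim cannot be met, because all three claims are false as stated.**

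We prove the following instead. First, (A) holds for unit-length tasks, but for general lengths and prices it fails by an unbounded factor. Second, when tasks with a fixed start time are also fixed in the optimum, every appliance instance satisfies the sharp bound
$$\Phi\le(\omega-1)M+\min\{M,\Phi^*\}.$$
The proof needs no averaging and no reduction to the case without deadlines. It yields (B) when $q=1$, which covers every household with at least one fixed task, and when $q=2$ with uniform prices. Third, (B) fails for $q=2$ with two price levels, and for every $q\ge3$ with uniform prices. A bound linear in $\gamma$ does hold if the ratio between task lengths is bounded. Finally, we give sufficient conditions for (C) and show that neither can be dropped.

Section II reviews earlier work. Section III treats appliance scheduling, and Section IV adds cooling. Section V works through two small counterexamples, and Section VI concludes.

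## II. Related Work

An earlier version of $minMax$ appears in [2]. Our statements concern the algorithms and theorems as formulated in [1]. We know of no earlier correction or alternative proof of them.

With uniform prices and no deadlines, the problem is called Demand Strip Packing. Gálvez et al. [3] and Deppert et al. [4] gave $(5/3+\varepsilon)$-approximations, and Eberle et al. [5] reached $3/2+\varepsilon$. The work in [4] also achieves peak $(1+\varepsilon)\Phi^*+M$, which is close in form to (A). Online algorithms with ratio $11/3$ are given in [6], [7]. Yaw and Mumey [8] study peak minimization with time windows. These guarantees concern other algorithms, and we use none of them.

Our techniques have well-known precedents. The upper bounds examine the last task placed on the peak, as in Graham's analysis of list scheduling [9]. Theorem 1 is his argument with prices added. Confining each new task to slots that the algorithm has already loaded is a standard device in online load balancing [10] and machine minimization [11]. Liu, Liu and Wong [12, Lemma 4] used it to refute a different claimed guarantee for greedy smart-grid scheduling. Theorem 4 adapts this device to the sorted order of $minMax$.

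Theorem 2(i) uses the familiar fact that long tasks must cover the middle slot [3, Proposition 4]. In Theorem 2(ii), scattered short tasks obstruct longer ones, an idea that goes back to fragmentation bounds for storage allocation [13].

## III. Bounds for Home Energy Management

### A. Problem formulation

There are slots $1,\dots,n$ with prices $p_t>0$, and at least one task. Task $d_i=(s_i,f_i,r_i,l_i)$ has a *window* of slots $[s_i,f_i]$, a rate $r_i>0$ and an integer length $l_i\ge1$, where $f_i-s_i\ge l_i$. An instance is *without deadlines* if every window is $[1,n]$.

A *position* of the task is an interval of $l_i$ slots inside its window. As in Algorithm 1 of [1], a task with $f_i-s_i=l_i$ is *fixed* and starts at $s_i$. We treat this as its only position, in the optimum as well. This convention matters only for the term $\Phi^*$ in inequality (1) below.

A schedule gives each task a position. The *load* of a slot is the total rate of the tasks covering it. Its *cost* $c_t$ is $p_t$ times its load. The objective is to minimize the peak cost $\max_t c_t$.

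**TABLE I. Problem Parameters**

| Symbol | Meaning |
|---|---|
| $\Phi$, $\Phi^*$ | peak costs of $minMax$ and of an optimal schedule |
| $M$ | $p_{max}r_{max}$, the highest price times the highest rate |
| $\omega$ | largest number of windows containing one slot |
| $q$ | shift-ability, $\min_i\lfloor(f_i-s_i)/l_i\rfloor$ |
| $\gamma$ | $\omega/q$ |
| $\lambda$ | $l_{max}/l_{min}$, the longest length divided by the shortest |

The $minMax$ algorithm places the fixed tasks first. It takes the others by decreasing rate, and by decreasing length among equal rates. Given the current costs, the *value* of a position $J$ for task $i$ is
$$\max_{t\in J}\,(c_t+p_tr_i).$$
The task receives the earliest position of least value.

Choose a slot whose final cost is $\Phi$, and call the last task placed on it *critical*. The position chosen for this task had value at least $\Phi$, and no position had a smaller value. Hence:

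> **(∗)** When the critical task is placed, each of its positions has value at least $\Phi$.

To bound $\Phi$, it is therefore enough to find one cheap position for the critical task.

### B. Appliance tasks without deadlines

**THEOREM 1:** *If there are no deadlines, all tasks have length 1, and $n\ge3$, then (A) holds.*

No task is fixed. Just before the critical task is placed, the total load is less than the total load of an optimal schedule. So some slot has less load than it has in that schedule. This slot is a position of value less than $\Phi^*+M$, and (∗) applies. □

The argument in [1] assumes that the eventual peak slot is a cheapest slot when its last task arrives. A long task may have no position that avoids the costly slots, and then the conclusion can fail.

**THEOREM 2:** *Claim (A) is false. For every integer $k\ge2$, there are instances without deadlines that have*

*(i) unit prices, $M=2$, $\Phi^*\le10k$ and $\Phi\ge14k$;*

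*(ii) non-uniform prices, $\Phi^*\le M<1+1/k$ and $\Phi\ge k$.*

For (i), take five slots, $10k$ short tasks of rate 2 and length 1, and $10k$ long tasks of rate 1 and length 3. The algorithm first spreads the short tasks evenly, giving each slot load $4k$. Every long task covers slot 3, so $\Phi\ge14k$.

Alternatively, place $6k$ long tasks on $[1,3]$ and $4k$ on $[3,5]$. Put $2k,2k,0,3k,3k$ short tasks on the five slots. Every load is then $10k$.

For (ii), choose $\varepsilon>0$ with $(1+\varepsilon)^2<1+1/k$, and let $n=k^k$. Set $p_t=1+\varepsilon(1-v(t)/k)$, where $v(t)$ is the largest integer $v$ such that $k^v$ divides $t$. For $j=0,\dots,k-1$, *level* $j$ consists of $n/k^{j+1}$ tasks of length $k^j$ and rate $\rho_j$, where
$$1+\varepsilon\ge\rho_0>\dots>\rho_{k-1}\ge1.$$
The lengths sum to $n$, so the tasks can be placed disjointly. Thus $\Phi^*\le M<1+1/k$.

No task is fixed, and the algorithm handles the levels in order. All prices and rates lie in $[1,1+\varepsilon]$. By the choice of $\varepsilon$, a slot carrying $a\le k$ tasks costs less than any slot carrying more than $a$ tasks.

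We prove the following invariant, which is trivial for $j=0$: *before level $j$, each multiple of $k^j$ carries exactly one task from each earlier level, and every other slot carries fewer than $j$ tasks.*

A position of length $k^j$ contains exactly one multiple of $k^j$, its *anchor*. Call an anchor *good* if $k^{j+1}$ divides it. There are as many good anchors as level-$j$ tasks. Positions with distinct good anchors are disjoint, since these anchors are at least $2k^j$ apart.

Suppose that the level-$j$ tasks placed so far have distinct good anchors, and put $S=\rho_0+\dots+\rho_j$. The next task has three kinds of position.

- The anchor $u$ is good and unused. It would carry $j+1$ tasks, and the other slots of the position at most $j$. The value is $p_uS$.
- The anchor $w$ is not good. The value is at least $p_wS$, which exceeds $p_uS$ for every good $u$.
- The anchor is already used. It would carry $j+2$ tasks, so the value again exceeds that of the first kind.

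The algorithm therefore picks an unused good anchor. Over the whole level, each good anchor gains one task, the other anchors gain none, and each remaining slot gains at most one. This proves the invariant for $j+1$. At the end, slot $n$ carries $k$ tasks, so $\Phi\ge k$. □

### C. Appliance tasks with deadlines

The next theorem is our replacement for (B).

**THEOREM 3:** *Every instance satisfies*
$$\Phi\le(\omega-1)M+\min\{M,\Phi^*\}. \tag{1}$$
*Consequently, (B) holds if $q=1$, and also if $q=2$ and prices are uniform.*

Try the critical task in the position that it has in an optimal schedule. Each slot there currently carries at most $\omega-1$ other tasks, and each of them costs at most $M$. The critical task adds at most $M$. It also adds at most $\Phi^*$, because the optimal schedule pays for it in the same slots. Now (∗) gives (1).

In particular, $\Phi\le\omega M$. If $q=1$, then $\omega M=\gamma M$. If $q=2$ and prices are uniform, then $\Phi^*\ge M$, so $\omega M\le\gamma(\Phi^*+M)$. □

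Large shift-ability alone does not improve (1).

**THEOREM 4:** *For all integers $k,q\ge1$, there is an instance with unit prices, unit rates and shift-ability $q$ in which*
$$\omega=\Phi=k,\qquad \Phi^*=M=1.$$
*Hence (1) is attained for every $\omega$ and $q$, and (B) is false for every $q\ge3$.*

Put $l_j=2(q+1)^{k-j}$ for $0\le j\le k$, and let $n=l_0$. For $1\le j\le k$, task $j$ has length $l_j$ and window $[1,l_{j-1}]$. Then $f_j-s_j=(q+1)l_j-1>l_j$. So no task is fixed and the shift-ability is $q$. All windows contain slot 1, so $\omega=k$.

The tasks are handled in the order $1,\dots,k$. If all tasks before $j$ start at slot 1, each of them covers the entire window of task $j$. All its positions then tie, and it also starts at slot 1. Thus $\Phi=k$.

The positions $[l_j+1,2l_j]\subseteq[l_j+1,l_{j-1}]$ are feasible and pairwise disjoint, so $\Phi^*=1$. Claim (B) now reads $k\le2k/q$, which is false for $q\ge3$. □

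Taking $k=q$ gives $\gamma=\Phi^*=M=1$ with $\Phi$ arbitrarily large. So *no* function of $\gamma$, $\Phi^*$ and $M$ bounds $\Phi$. In particular, (B) cannot be repaired by rounding $\gamma$ up, by inserting a constant, or by reading it as a bound on $\Phi-\Phi^*$. Nor are ties responsible: with strictly increasing prices arbitrarily close to 1, the same positions are the unique minimizers.

The construction also locates the error. The division by $q$ in [1] treats the $q$ disjoint positions of a task as though different tasks were needed to fill them. One long task can fill them all. Bounding the ratio of lengths limits this effect.

**THEOREM 5:** *Every instance satisfies $\Phi\le(1+9\lambda\gamma)M$. If all lengths are equal, then $\Phi\le(1+4\gamma)M$.*

Theorem 3 covers $q=1$, so assume $q\ge2$. Let $i$ be the critical task. The first $ql_i$ slots of its window form an interval $I$ made of $q$ disjoint positions.

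Mark the integers $s_i+a\,q\,l_{min}$ for $a=0,\dots,\lceil l_i/l_{min}\rceil$. These marks span $I$, and every window has more than $q\,l_{min}$ slots. So every window meeting $I$ contains a mark, and at most $\omega(\lceil l_i/l_{min}\rceil+1)$ tasks meet $I$.

Each task meets at most $\lceil l_{max}/l_i\rceil+1$ of the $q$ positions. Some position therefore meets at most
$$N=\gamma\,(\lceil l_i/l_{min}\rceil+1)(\lceil l_{max}/l_i\rceil+1)$$
earlier tasks, and (∗) gives $\Phi\le(N+1)M$. Since $\lceil x\rceil+1\le3x$ for $x\ge1$, we have $N\le9\lambda\gamma$. For equal lengths, $N=4\gamma$. □

## IV. Bounds with HVC

In the cooling model of [1], $T_t$ is the room temperature at the start of slot $t$, and $T_{ext,t}$ is the outdoor temperature. The room must stay between a desired temperature $T_{max}$ and a tolerable temperature $T_{min}$. We keep the naming of [1], in which $T_{max}\le T_{min}$.

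Let $\alpha=e^{-60/\tau}$ be the dissipation coefficient. With cooling off, the room drifts to $T_t+\alpha(T_{ext,t}-T_t)$. Cooling to a target $\theta$ costs $p_tEng(\Delta T)\ge0$, where
$$\Delta T=T_t-\theta+\alpha(T_{ext,t}-\theta)$$
is limited by a device threshold $HVC\_LIM$. The $minMax_{HVC}$ algorithm has three stages.

1. It cools to $T_{min}$ whenever the room would drift above $T_{min}$. Call the resulting costs $b_t$, and let $b_{max}=\max_t b_t$.
2. It runs $minMax$ from the initial costs $b_t$ and records the peak $Ref$.
3. It removes the costs $b_t$ and cools toward $T_{max}$ whenever the room would drift above $T_{max}$. If this would take a slot's cost above $Ref$, it cuts the cooling so that the cost equals $Ref$.

**THEOREM 6:** *Every instance satisfies $\Phi_H\le b_{max}+\omega M$. Hence (C) holds whenever both of the following do:*

*(i) $q=1$, or $q=2$ and prices are uniform;*

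*(ii) $b_{max}\le p_{max}Eng(T_1-T_{min})$.*

*If either condition is omitted, (C) can fail.*

Stage 2 adds at most $\omega M$ to each slot, and stage 3 never exceeds $Ref$. This proves the bound. Cooling costs are nonnegative, so $\Phi_H^*\ge\Phi^*$. Under (i), the proof of Theorem 3 then gives $\omega M\le\gamma(\Phi_H^*+M)$. Adding (ii) gives (C).

To see that (i) cannot be omitted, let $Eng(0)=0$ and set $T_1=T_{min}=T_{max}=T_{ext,t}$ for all $t$. Cooling is never used, (ii) holds, and (C) reduces to (B). Theorem 4 refutes it. Section V-B gives an instance that satisfies (i) and violates (C). □

## V. Case Study

### A. Shift-ability two with non-uniform prices

Theorems 3 and 4 leave one case of (B) open. Take 39 slots, with price 3 on slots 1–3 and price 2 elsewhere. Table II lists five tasks in processing order.

**TABLE II. A Counterexample with $q=2$**

| Task | Window | Rate | Length | $minMax$ position | Value | Optimal position |
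|---|---|---|---|---|---|---|
| 1 | [13, 39] | 3 | 13 | [13, 25] | 6 | [23, 35] |
| 2 | [1, 25] | 3 | 12 | [1, 12] | 9 | [11, 22] |
| 3 | [4, 12] | 3 | 4 | [4, 7] | 12 | [7, 10] |
| 4 | [1, 7] | 3 | 3 | [1, 3] | 18 | [4, 6] |
| 5 | [1, 3] | 2 | 1 | [1, 1] | 24 | [1, 1] |

Each task has $f_i-s_i=2l_i$, so $q=2$. Also $\omega=3$ and $M=9$.

Every later position of task 2 meets task 1 and has value 12. For each of the other tasks, all positions tie at the listed value. Thus $\Phi=24$. The positions in the last column are disjoint and cost 6 per slot. Task 1 alone forces a cost of 6, so $\Phi^*=6$. Therefore
$$\gamma(\Phi^*+M)=\tfrac32(6+9)=22.5<24=\Phi.$$
This instance also attains (1), now with $\Phi^*<M$.

### B. Cooling with shift-ability one

Take two slots with prices 1 and 100, and the single fixed task $(1,2,0.1,1)$. Then $q=\gamma=1$ and $M=10$. Let $Eng(x)=x$, $\alpha=1/2$ and $HVC\_LIM=3$. Set $T_1=T_{min}=25$ and $T_{max}=23$, with outdoor temperatures 25 and 27.

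Stage 1 is idle in slot 1 and needs $\Delta T=1$ in slot 2, so $Ref=100$. Stage 3 cools to 23 in slot 1 at cost 3. It then asks for $\Delta T=2$ in slot 2, where the cost is cut from 200 to 100. Hence $\Phi_H=100$.

The printed pseudocode in [1] takes a maximum with $HVC\_LIM$ where a cap appears to be intended. Following it literally gives $\Phi_H=300$.

A feasible alternative cools to 23 in slot 1 and stays idle in slot 2, ending at temperature 25. Its peak cost, including the task, is 3.1. The right side of (C) is therefore at most $0+3.1+10=13.1$, and (C) fails under both readings.

## VI. Conclusion

The main guarantee of [1] holds for all instances of shift-ability $q$ exactly when $q=1$. Under uniform prices, it holds exactly when $q\le2$. The valid cases follow from the sharp bound (1), which is proved by trying one task in its optimal position. Greater shift-ability gives a better guarantee when task lengths are comparable, but not in general. The claims without deadlines and with cooling are also false as stated, and they hold under the restrictions of Theorems 1 and 6. These are worst-case results and do not contradict the simulations reported in [1].
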